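# A Direct Proof of Global Stabilization by Pointwise Minimum Norm Control Laws for Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Sanfelice's theorem on the global stabilization of a compact set by pointwise minimum norm hybrid feedback. The system has closed flow and jump sets, continuous dynamics, and a control Lyapunov function. The input constraints and decrease conditions are convex in the inputs. The feedback is defined wherever the sets from which it selects are nonempty, which the original statement requires but its hypotheses do not ensure. Global asymptotic stability holds as soon as jumps from the compact set land in that set. If the selection sets are lower semicontinuous and the feedback prescribed on the compact set is zero, continuity follows by writing the norm of the feedback as a distance. No selection theorem, auxiliary feedback, or practical stabilization result is used. Examples show the role of the assumptions.

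## I. Introduction

A control Lyapunov function (CLF) reduces feedback design to choosing, at each state, an input that satisfies an inequality. Artstein [1] related the existence of such a function to stabilizability. For systems affine in the input, Sontag [2] gave an explicit choice, which is continuous at the origin under the small control property. Freeman and Kokotović [3], [4] studied the choice of least norm and its inverse optimality. For hybrid systems, Sanfelice established the existence of continuous CLF-based feedback in [5] and introduced pointwise minimum norm laws in [6]. Pointwise optimal laws have since been used for invariance and safety [7], [8], [9]. In [8], for instance, their continuity is derived from Berge's maximum theorem and results on parametric optimization.

The main result of [6], Theorem 3.5, gives conditions under which the minimum norm laws globally asymptotically stabilize a compact set $\mathcal A$ and are continuous. Its proof, the simplest we know of, passes through a practical stabilization result [6, Proposition 3.2] and imports four theorems:

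- lower semicontinuity of the sets of decreasing inputs [4, Proposition 4.4];
- continuity of minimal selections [3, Proposition 2.19];
- the hybrid Lyapunov theorem [10, Theorem 3.18];
- existence of a continuous stabilizing feedback [5, Theorem 4.5], which rests on Michael's selection theorem [11].

The last of these supplies an auxiliary feedback that bounds the minimum norm law near $\mathcal A$.

In this paper, the theorem is proved without any of these results, by means of two observations. First, the norm of the minimum norm input is the distance from zero to the set of allowed inputs. Where that set is $\{0\}$, as it is on $\mathcal A$, the assumed lower semicontinuity already says that the law is continuous. The auxiliary feedback is therefore unnecessary, and one inequality serves both on and off $\mathcal A$. Second, along a flow, the CLF attains its minimum whenever the state is in $\mathcal A$, so its time derivative vanishes at almost all such times. Hence nothing has to be assumed or checked about the flow map on $\mathcal A$.

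One point in the original statement needs correction. It defines the laws at all states from which flows or jumps are allowed, but under its hypotheses the set being minimized over can be empty (Example 4.1). We define the laws wherever that set is nonempty. Whenever the formulas in [6] do define a feedback pair, our result gives all the conclusions of [6, Theorem 3.5] for that pair, from a subset of its hypotheses.

The remaining ingredients are classical, and we prove them where they are used. The cluster point argument is the usual one for minimal selections [3], [12]. The convergence estimate is the usual Lyapunov argument [10]. Proposition 3.4, which the main proof does not use, is the standard strict feasibility argument, as in [4, Proposition 4.4].

Section II fixes the setting. Section III contains the theorem, its proof, and two complements. Section IV gives examples.

**Notation:** The Euclidean norm is $|\cdot|$ and the closed unit ball is $\mathbb B$. The distance from $x$ to a set $S$ is $|x|_S$, with $|x|_\emptyset=\infty$. A function $\alpha:[0,\infty)\to[0,\infty)$ is positive definite if it is continuous and vanishes exactly at zero. It is of class $\mathcal K_\infty$ if it is also strictly increasing and unbounded. For a set $K$ of state-input pairs, $\Pi(K)$ is its projection onto the state space. The symbol $\star$ stands for $c$ (flows) or $d$ (jumps).

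## II. Preliminaries on Hybrid Systems, Stability, and Control Lyapunov Functions

We work in the setting of [6]. The system has state $x\in\mathbb R^n$, inputs $u_\star\in\mathcal U_\star\subset\mathbb R^{m_\star}$, and dynamics

$$
\mathcal H\ \begin{cases}\dot x=f(x,u_c) & (x,u_c)\in C,\\ x^+=g(x,u_d) & (x,u_d)\in D,\end{cases}\tag{1}
$$

where $C\subset\mathbb R^n\times\mathcal U_c$ and $D\subset\mathbb R^n\times\mathcal U_d$. We write $K_c:=C$, $K_d:=D$, and $\Psi_\star(x):=\{u:(x,u)\in K_\star\}$.

**Definition 2.1 (hybrid basic conditions):** The system $\mathcal H$ satisfies the *hybrid basic conditions* if $C$ and $D$ are closed and $f$ and $g$ are continuous.

The graph of $\Psi_\star$ is $K_\star$, so these conditions include the closed graph assumption made in [6].

Given sets $X_\star\subset\Pi(K_\star)$ and feedback laws with $\rho_\star(x)\in\Psi_\star(x)$ for $x\in X_\star$, the closed-loop system is

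$$
\begin{cases}\dot x=f(x,\rho_c(x)) & x\in X_c,\\ x^+=g(x,\rho_d(x)) & x\in X_d.\end{cases}\tag{2}
$$

A solution $\phi$ is defined on a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. The solution starts in $\overline{X_c}\cup X_d$. Each $\phi(\cdot,j)$ is locally absolutely continuous and satisfies the first line of (2) for almost all $t$. Each transition from $(t_{j+1},j)$ to $(t_{j+1},j+1)$ satisfies the second line. A solution is *complete* if its domain is unbounded.

**Definition 2.2 (global asymptotic stability):** A compact set $\mathcal A$ is *globally asymptotically stable* for (2) if:

- for each $\varepsilon>0$ there is $\delta>0$ such that every solution with $|\phi(0,0)|_{\mathcal A}\le\delta$ satisfies $|\phi(t,j)|_{\mathcal A}\le\varepsilon$ throughout its domain;
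- all solutions are bounded, and $|\phi(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$ along the complete ones.

This is the notion in [6, footnote 3]. It does not require maximal solutions to be complete.

**Definition 2.3 (control Lyapunov function):** Let $\mathcal A$ be compact. Let $V:\mathbb R^n\to\mathbb R$ be continuous, and continuously differentiable on a neighborhood of $\overline{\Pi(C)}$. Then $V$ is a *CLF* if, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$ and some positive definite $\alpha_3$,

$$
\alpha_1(|x|_{\mathcal A})\le V(x)\le\alpha_2(|x|_{\mathcal A})\qquad\forall x\in\Pi(C)\cup\Pi(D)\cup g(D),\tag{3}
$$

$$
\inf_{u\in\Psi_\star(x)}\Upsilon_\star(x,u)\le0\qquad\forall x\in\Pi(K_\star),\ \star\in\{c,d\},\tag{4}
$$

where $\Upsilon_\star:K_\star\to\mathbb R$ is given by

$$
\begin{aligned}
\Upsilon_c(x,u)&:=\langle\nabla V(x),f(x,u)\rangle+\alpha_3(|x|_{\mathcal A}),\\
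\Upsilon_d(x,u)&:=V(g(x,u))-V(x)+\alpha_3(|x|_{\mathcal A}).
\end{aligned}
$$

Under the hybrid basic conditions, $\Upsilon_c$ and $\Upsilon_d$ are continuous. This uses the continuity of $\alpha_3$, which the proofs in [6] also use and which cannot be omitted (Example 4.3).

Let $Y$ be the closure of $\Pi(C)\cup\Pi(D)\cup g(D)$. The bounds (3) extend to $Y$ by continuity. Every solution to (2) stays in $Y$, since each of its values is the initial point, the result of a jump, or a limit of points of $X_c$.

## III. Minimum Norm State-Feedback Laws and Their Properties

Fix a compact set $\mathcal A$, a CLF $V$, and functions $\rho_{\star,0}:\mathbb R^n\to\mathcal U_\star$ that prescribe the inputs on $\mathcal A$. The sets of allowed inputs are

$$
\mathcal T'_\star(x):=\begin{cases}\{u\in\Psi_\star(x):\Upsilon_\star(x,u)\le0\} & x\notin\mathcal A,\\ \Psi_\star(x)\cap\{\rho_{\star,0}(x)\} & x\in\mathcal A.\end{cases}\tag{5}
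$$

These are the maps in [6, (23)–(25)], because on $\Pi(K_\star)$ the function $V$ is nonnegative and vanishes exactly at the points of $\mathcal A$. From now on,

$$
X_\star:=\{x\in\Pi(K_\star):\mathcal T'_\star(x)\ne\emptyset\},
$$

and the minimum norm laws are

$$
\rho_\star(x):=\arg\min\{|u|:u\in\mathcal T'_\star(x)\}\qquad\forall x\in X_\star.\tag{6}
$$

A set-valued map $S$ on $\Pi(K_\star)$ is *lower semicontinuous* at $x$ if

$$
|u|_{S(x_i)}\to0\quad\text{for every }u\in S(x)\text{ and every sequence }x_i\to x\text{ in }\Pi(K_\star).\tag{7}
$$

The definition in [6, footnote 4] implies (7). In this notation, the hypotheses of [6, Theorem 3.5] read as follows.

- **(M1)** Each $\Psi_\star$ is convex valued and lower semicontinuous.
- **(M2)** Each $\Upsilon_\star(x,\cdot)$ is convex on $\Psi_\star(x)$, for $x\in\Pi(K_\star)\setminus\mathcal A$.
- **(M3)** Solutions to $\dot x=f(x,\rho_{c,0}(x))$, $x\in\Pi(C)\cap\mathcal A$, remain in $\mathcal A$.
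- **(M4)** $g(x,\rho_{d,0}(x))\in\mathcal A$ for each $x\in\Pi(D)\cap\mathcal A$.
- **(M5)** $\mathcal T'_c$ is lower semicontinuous at each point of $\Pi(C)$.
- **(M6)** $\mathcal T'_d$ is lower semicontinuous at each point of $\Pi(D)$.

Condition (M4) is the one-step form of the invariance condition in [6]. Conditions (M5) and (M6) are imposed there on $\Pi(K_\star)\cap\{V\ge0\}$, which equals $\Pi(K_\star)$ by (3).

### A. Global stabilization using min-norm feedback

**Theorem 3.1:** *Let $\mathcal H$ satisfy the hybrid basic conditions, let $V$ be a CLF for a compact set $\mathcal A$, and suppose that (M1) and (M2) hold. Then (6) defines a unique input at each point of $X_\star$, and:*

*(a) If (M4) holds, then $\mathcal A$ is globally asymptotically stable for the closed-loop system (2).*

*(b) If (M5) and (M6) hold and $\rho_{c,0}$ and $\rho_{d,0}$ vanish on $\mathcal A$, then $\rho_c$ and $\rho_d$ are continuous on $X_c$ and $X_d$, respectively.*

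*Proof:* For $x\in X_\star$, the set $\mathcal T'_\star(x)$ is either a singleton or a nonempty sublevel set of a continuous convex function on a closed convex set. It is therefore closed and convex, and has exactly one point of least norm.

(a) Let $\phi$ be a solution and put $v:=V\circ\phi\ge0$. During flows, $v$ is locally absolutely continuous, since $V$ is continuously differentiable near $\overline{\Pi(C)}$. We claim that

$$
\dot v\le-\alpha_3(|\phi|_{\mathcal A})\ \text{ at almost all flow times},\qquad v^+-v\le-\alpha_3(|\phi|_{\mathcal A})\ \text{ at jumps},\tag{8}
$$

where $v^+$ is the value after the jump. When $\phi\notin\mathcal A$, this is the inequality in (5). When $\phi\in\mathcal A$, both right-hand sides are zero and $v$ takes its minimum value, zero. Thus $\dot v=0$ at every such interior flow time at which the derivative exists, and $v^+=0$ at a jump by (M4). This proves (8).

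In particular, $v$ is nonincreasing. If $|\phi(0,0)|_{\mathcal A}\le R$, then (3) gives

$$
\alpha_1(|\phi(t,j)|_{\mathcal A})\le v(t,j)\le\alpha_2(R),\tag{9}
$$

which yields stability and boundedness.

Suppose now that $v(t,j)\ge r>0$. Up to $(t,j)$, the distance $|\phi|_{\mathcal A}$ stays in the compact interval $[\alpha_2^{-1}(r),\alpha_1^{-1}(\alpha_2(R))]$, on which $\alpha_3$ has a minimum $\mu>0$. Integrating and summing (8) gives

$$
0<v(t,j)\le\alpha_2(R)-\mu\,(t+j).
$$

Hence $v<r$ whenever $t+j\ge\alpha_2(R)/\mu$. Since $r$ is arbitrary, complete solutions converge to $\mathcal A$ by (9).

(b) Let $x_i\to x$ in $X_\star$ and put $u:=\rho_\star(x)$. By (6), the triangle inequality, and (7),

$$
|\rho_\star(x_i)|=|0|_{\mathcal T'_\star(x_i)}\le|u|+|u|_{\mathcal T'_\star(x_i)}\longrightarrow|u|.\tag{10}
$$

If $x\in\mathcal A$, then $u=0$, and (10) says that $\rho_\star(x_i)\to u$.

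If $x\notin\mathcal A$, then (10) shows that the sequence $\rho_\star(x_i)$ is bounded and that each of its cluster points $w$ satisfies $|w|\le|u|$. For large $i$ we have $x_i\notin\mathcal A$, so $(x_i,\rho_\star(x_i))$ lies in the closed set $\{z\in K_\star:\Upsilon_\star(z)\le0\}$. Therefore $w\in\mathcal T'_\star(x)$, and uniqueness of the minimizer gives $w=u$. Again $\rho_\star(x_i)\to u$. ∎

**Remark 3.2:** The laws in [6, Theorem 3.5] are given by formula (6) on all of $\Pi(C)$ and $\Pi(D)$. They exist exactly when $X_c=\Pi(C)$ and $X_d=\Pi(D)$. In that case, (2) is the closed-loop system of [6], and (a) and (b) are the two conclusions of that theorem.

**Remark 3.3:** The proof uses neither (M3) nor the lower semicontinuity in (M1). Part (a) uses only the inclusion $\rho_\star(x)\in\mathcal T'_\star(x)$, so it applies to every selection, continuous or not. The time bound $\alpha_2(R)/\mu$ depends on the solution only through $R$, so convergence is uniform over bounded sets of initial conditions.

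### B. The case when the CLF inequalities are strict

With a margin in (4), nonemptiness and lower semicontinuity are automatic away from $\mathcal A$.

**Proposition 3.4:** *Let $\mathcal H$ satisfy the hybrid basic conditions, let $V$ be a CLF for a compact set $\mathcal A$, and suppose that (M1) and (M2) hold. If (4) is strict for $x\notin\mathcal A$, then $\mathcal T'_\star$ is nonempty and lower semicontinuous at each $x\in\Pi(K_\star)\setminus\mathcal A$.*

*Proof:* Strictness gives $\bar u\in\Psi_\star(x)$ with $\Upsilon_\star(x,\bar u)<0$, so $\mathcal T'_\star(x)\neq\emptyset$. Let $u\in\mathcal T'_\star(x)$, let $x_i\to x$ in $\Pi(K_\star)$, and let $\lambda\in(0,1]$. By convexity, $u_\lambda:=(1-\lambda)u+\lambda\bar u$ belongs to $\Psi_\star(x)$ and $\Upsilon_\star(x,u_\lambda)<0$.

By (M1), there are $w_i\in\Psi_\star(x_i)$ with $w_i\to u_\lambda$. For large $i$ we have $x_i\notin\mathcal A$ and $\Upsilon_\star(x_i,w_i)<0$, so $w_i\in\mathcal T'_\star(x_i)$. Hence

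$$
\limsup_{i\to\infty}|u|_{\mathcal T'_\star(x_i)}\le\lambda|\bar u-u|.
$$

Letting $\lambda\to0$ gives (7). ∎

In the strict case, then, (M5) and (M6) have to be checked only on $\mathcal A$. If also $\rho_{\star,0}(x)\in\Psi_\star(x)$ on $\Pi(K_\star)\cap\mathcal A$, then $X_\star=\Pi(K_\star)$.

Strictness can always be arranged by replacing $\alpha_3$ with $\alpha_3/2$, although this may change the laws (6). The replacement can only enlarge $\mathcal T'_\star$ off $\mathcal A$ and leaves it unchanged on $\mathcal A$. It therefore preserves lower semicontinuity at points of $\mathcal A$.

### C. Practical stabilization using min-norm feedback

Practical stabilization [6, Theorem 3.4] follows from the same arguments. Its continuity assertion needs an additional assumption, such as strictness (Example 4.2).

**Corollary 3.5:** *Let $\mathcal H$ satisfy the hybrid basic conditions, let $V$ be a CLF for a compact set $\mathcal A$, and suppose that (M1) and (M2) hold. Let $r>0$ be such that $\mathcal A_r:=\{x:V(x)\le r\}$ is compact. Then the laws (6), restricted to $X_\star\setminus\mathcal A$, render $\mathcal A_r$ globally asymptotically stable. If (4) is strict for $x\notin\mathcal A$, they are defined and continuous on $\Pi(K_\star)\setminus\mathcal A$.*

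*Proof:* No jumps start in $\mathcal A$, so the proof of Theorem 3.1(a) applies without (M4). Solutions are bounded, $V$ is nonincreasing along them, and the complete ones eventually remain in $\mathcal A_r$.

Given $\varepsilon>0$, the set $\{x\in Y:V(x)\le r+1,\ |x|_{\mathcal A_r}\ge\varepsilon\}$ is compact and $V>r$ on it. Hence $V>r+\eta$ on it for some $\eta\in(0,1]$. Choose $\delta>0$ such that $V\le r+\eta$ on $\mathcal A_r+\delta\mathbb B$. Solutions starting there keep $V\le r+\eta$, so they stay within $\varepsilon$ of $\mathcal A_r$.

The last claim follows from Proposition 3.4 and the case $x\notin\mathcal A$ in the proof of Theorem 3.1(b), which uses lower semicontinuity only at $x$. ∎

## IV. Examples

In all three examples, the state and inputs are scalar, $\mathcal A=\{0\}$, and $\rho_{c,0}=\rho_{d,0}=0$. The first two use $C=D=\mathbb R^2$ and

$$
f(x,u)=\frac x2\,\big(h(x,u)-1\big),\qquad g(x,u)=x+u,\qquad V(x)=x^2,\qquad\alpha_3(s)=s^2,
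$$

where $h$ is continuous, convex in $u$, and satisfies $\inf_u h(x,u)\le0$. Then

$$
\Upsilon_c(x,u)=x^2h(x,u),\qquad\Upsilon_d(x,u)=(x+u)^2,\qquad\mathcal T'_d(x)=\{-x\}.
$$

Thus $V$ is a CLF, and (M1)–(M4) and (M6) hold.

**Example 4.1 (An empty set of allowed inputs):** Let $h(x,u)=e^{-u}-\max\{2-|x|,0\}$. Then

$$
\mathcal T'_c(x)=\begin{cases}\{0\} & x=0,\\ [-\ln(2-|x|),\infty) & 0<|x|<2,\\ \emptyset & |x|\ge2.\end{cases}
$$

This map is lower semicontinuous at $0$, because $0\in\mathcal T'_c(x)$ for $|x|\le1$. It is lower semicontinuous for $0<|x|<2$, because the endpoint is continuous, and trivially so where it is empty. All hypotheses of [6, Theorem 3.5] hold, but $X_c=(-2,2)\ne\Pi(C)$. The restriction to $X_\star$ in (6) is therefore unavoidable.

**Example 4.2 (A discontinuity away from the target):** Let $h(x,u)=(1-u)\max\{|x|-1,0\}$. Then $\mathcal T'_c(x)=\mathbb R$ for $0<|x|\le1$, and $\mathcal T'_c(x)=[1,\infty)$ for $|x|>1$. The laws are

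$$
\rho_c(x)=\begin{cases}0 & |x|\le1,\\ 1 & |x|>1,\end{cases}\qquad\rho_d(x)=-x.
$$

They globally asymptotically stabilize the origin by Theorem 3.1(a). Condition (M5) fails only at $x=\pm1$, where $\rho_c$ is discontinuous. Hence (M1), (M2), and closed graphs alone do not give the continuity asserted in [6, Proposition 3.2 and Theorem 3.4]. Such losses of continuity without strict feasibility are known for optimization-based controllers; see [13].

With $\alpha_3(s)=s^2/2$ instead, Proposition 3.4 applies, and the laws become the continuous functions

$$
\rho_c(x)=\begin{cases}0 & |x|\le 3/2,\\ 1-\dfrac1{2(|x|-1)} & |x|>3/2,\end{cases}\qquad\rho_d(x)=-\Big(1-\frac1{\sqrt2}\Big)x.
$$

**Example 4.3 (A discontinuous decrease rate):** Let $C=\emptyset$, $D=\mathbb R^2$, $g(x,u)=x+u$, and $V(x)=|x|$. Take $\alpha_3(s)=s/2$ for $s\le1$ and $\alpha_3(s)=(s-1)/2$ for $s>1$. The set $\mathcal T'_d(x)$ is the closed interval with center $-x$ and radius $|x|-\alpha_3(|x|)$. This radius is a lower semicontinuous function of $x$, so (M6) holds, as do (M1)–(M5).

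For $x>1$, however, the closed loop is $x^+=(x+1)/2$, and its complete solutions converge to $1$. The continuity of $\alpha_3$ thus cannot be dropped from Definition 2.3.
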